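# What local linear forests can learn from additive models: minimax rates and generalization lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An honest decision tree fitted to an additive model with $s$ components has squared error at least of order $n^{-2/(s+2)}$, although the minimax rate is $n^{-2/3}$. Tan, Agarwal and Yu, who proved this, regarded local linear forests as a way to exploit smoothness rather than global structure. We show that local linear forests can exploit additivity, and we determine by how much.

For uniform covariates in dimension $d\ge 2s$, and forests that know only which features are relevant, the best rate exponent is of order $\min\{1,\sqrt d/s\}$. Fitting a linear model in each leaf gives only order $1/s$. Once $d\ge Cs^2$, an honest, unpenalized local linear forest attains the minimax rate, and it does so by splitting on irrelevant features. The sample size needed for a small constant error also falls, from $\exp(\Theta(s))$ to $\exp(\Theta(\sqrt s))$. It never becomes polynomial: with oracle partitions and penalties, it is $\exp(\Theta(s^{1/3}))$. The lower bounds assume that each leaf has an expected sample count of at least $d^7\log n$.

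## 1 Introduction

Decision trees and random forests (Breiman, 2001) are general purpose methods, so it matters which kinds of structure they can exploit. Additive models are a natural test case. They can be estimated at the univariate rate (Stone, 1985), and random forests are consistent for them (Scornet et al., 2015).

Tan, Agarwal and Yu (2021) showed that single trees fail this test. If $s$ of the components are nonconstant and $C^1$, every honest axis-aligned tree that predicts leaf averages has risk $\Omega(n^{-2/(s+2)})$, even with an oracle partition. They attributed this to the averaging step, which ignores the data outside the leaf.

Two established methods replace that step by a regression. Künzel et al. (2019) fit a linear model in each leaf. Bloniarz et al. (2016) and Friedberg et al. (2020) use the whole forest as a kernel for local linear regression, which gives a *local linear forest*. Tan, Agarwal and Yu describe both as tools for smoothness that do not directly address global structure. This is plausible, since a linear correction seems to have little to offer for the nonlinear part of an additive function. We find that the two methods behave very differently.

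### 1.1 Main contributions

Call an estimator *non-adaptive* if its partitions and penalties use no information about the regression function except the set of relevant features. The table summarizes our results. Each entry is supported by both a lower bound and a construction.

| Estimator | Best $\alpha$ in the rate $n^{-\alpha}$, for $d\ge2s$ | $\log n$ needed for small error, for $d=s$ |
|---|---|---|
| Forest with a linear fit in each leaf, non-adaptive | $\Theta(1/s)$ | $\Theta(s)$ |
| Local linear forest, non-adaptive | $\Theta(\min\{1,\sqrt d/s\})$ | $\Theta(s^{1/2})$ |
| Local linear forest, oracle partitions and penalties | not studied | $\Theta(s^{1/3})$ |

Our main example is a local linear forest that attains $n^{-2/3}$, with no logarithmic factor, when $d\ge Cs^2$. It is honest, uses no penalty, and can learn the relevant features from a separate sample. It requires no smoothness beyond $C^1$.

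The reason is that a regression run across trees reweights them, and some weights can be negative. Trees that each resolve a few coordinates can then be added rather than averaged. We bound the size of these weights by a multiple of $\min\{\sqrt d,\log n\}$, which gives the lower bounds. For the main example, we split irrelevant features so that the regression produces exactly the required weights at almost every query point.

### 1.2 Other related work

Friedberg et al. (2020) prove a central limit theorem for local linear forests under smoothness assumptions, with a rate that worsens with the dimension. We know of no earlier dimension-free rate for this estimator on nonlinear additive models, and of no lower bound for it that covers arbitrary partitions. Lower bounds for particular forests of leaf averages appear in Lin and Jeon (2006), Arlot and Genuer (2014) and Klusowski (2021).

The closest recent work is Mahler (2026). He obtains $n^{-2/3}$ up to logarithms by refitting all nodes of a random forest in one ridge regression, and proves lower bounds for averages of the same trees. He also observes that rescaling an average of stumps can recover a linear signal. His positive result concerns a different estimator, whereas we keep the local linear prediction rule and change only the partitions.

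Several of our ingredients are known. Adding marginal regressions underlies marginal integration (Linton and Nielsen, 1995). Cattaneo et al. (2023) combine Mondrian forests with prescribed signed coefficients to reduce bias. The signed-kernel view of local linear regression is classical (Fan and Gijbels, 1996), and uniform concentration over cells follows Wager and Walther (2015). Mentch and Zhou (2022) showed that noise features can help bagged trees through regularization, which is a different mechanism from ours.

## 2 Preliminaries

We observe $n\ge3$ independent samples from $y=f(x)+\epsilon$, with independent noise $\epsilon\sim N(0,\sigma^2)$. The covariates follow the uniform law $\nu$ on $I^d$, where $I=[-\sqrt3,\sqrt3]$, so each has mean zero and variance one. We write $\|\cdot\|$ for the $L^2(\nu)$ norm and $|\cdot|$ for the Euclidean norm. The risk is $\mathcal R(\hat f)=\|\hat f-f\|^2$, and $L=\log n$.

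Constants $c,C>0$ depend at most on $\sigma$, while $C_d$ may also depend on $d$. They can change from line to line. Throughout, $d$ exceeds a sufficiently large constant.

For $S\subset[d]$ of size $s$, let $\mathcal F_S$ consist of the functions
$$f(x)=\frac1{\sqrt s}\sum_{j\in S}\phi_j(x_j),\qquad \phi_j\in C^1(I),\quad |\phi_j'|\le1,\quad \mathbb E\phi_j(x_j)=0 .$$
These satisfy $|\phi_j|\le\sqrt3$ and $\|f\|\le1$. Let $\mathcal F_S^\perp$ be the subclass with no linear part, meaning that $\mathbb E\{x_j\phi_j(x_j)\}=0$ for all $j$.

A *cell* is an axis-aligned box. A *forest* is a probability distribution over partitions $T$ of $I^d$ into cells, and a finite forest is the uniform distribution on its trees. We write $\mathbb E_T$ for the average over the forest and $\mathcal C_T(x)$ for the cell containing $x$. All partitions that we construct arise from recursive binary splitting.

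A forest is *permissible* if all its cells satisfy $\nu(\mathcal C)\ge d^7L/n$. Tan, Agarwal and Yu require only $\nu(\mathcal C)\ge1/n$. The extra factor allows a covariance matrix to be estimated in each cell, and we have not optimized it.

Let $\mathbb E_{\mathcal C}$ and $\hat{\mathbb E}_{\mathcal C}$ denote population and sample averages over a cell. The *local linear forest* predicts $\hat f(x)=\hat A_x(x)$, where $\hat A_x$ minimizes
$$\mathbb E_T\,\hat{\mathbb E}_{\mathcal C_T(x)}\{(y-A)^2\}+\sum_{j=1}^d\lambda_j\theta_j^2 \tag{1}$$
over affine functions $A(z)=a+\theta^\top z$. The penalties $\lambda_j\in[0,\infty]$ may depend on $x$. Zero penalties give the prediction rule of Bloniarz et al., and equal penalties give that of Friedberg et al. Infinite penalties give an ordinary forest.

A *leafwise linear forest* instead solves (1) separately for each tree, with penalties that are constant on each leaf, and then averages the predictions.

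An estimator of either kind is *honest* if its partitions and penalties are chosen independently of the sample used in (1). It is *non-adaptive* if they depend only on $S$, the covariates, the query point and external randomness.

Let $K_x$ be the mixture over $T$ of the uniform laws on $\mathcal C_T(x)$. For a function $g$, let $Fg(x)$ be the prediction obtained by replacing $\hat{\mathbb E}$ by $\mathbb E$ and $y$ by $g$, with the same forest and penalties. The operator $F$ is linear.

**Lemma 2.1 (Reduction to the population fit).** *Suppose that $\|f\|\le1$ and $\|f\|_\infty\le\sqrt{3d}$. There is an event $\mathcal E$ of probability at least $1-1/n$ on which*
$$\|\hat f-Ff\|\le Cd^{-1/2}\qquad\text{and}\qquad \|\hat f\|_\infty\le Cd$$
*simultaneously for all permissible forests, all penalties and both kinds of estimator. This includes the case $\sigma=0$.*

The proof is in Appendix A.

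## 3 An extrapolation bound for local linear forests

Our lower bounds come from limiting how far the regression can extrapolate beyond what the individual leaves reveal.

Consider a cell with center $m$ whose $j$th side is a fraction $l_j$ of $I$. The functions $\zeta_0=1$ and $\zeta_j(z)=(z_j-m_j)/l_j$ are orthonormal on it. If the cell contains $x$ and belongs to a permissible forest, then
$$|x_j-m_j|\le\sqrt3\,l_j,\qquad |m_j|\le\sqrt3(1-l_j),\qquad \sum_j(1-l_j)\le\sum_j\log\frac1{l_j}\le L. \tag{2}$$
The first inequality gives $A(x)^2\le(1+3d)\mathbb E_{\mathcal C}A^2$ for affine $A$. Averaging over trees yields
$$|A(x)|\le2\sqrt d\,\|A\|_{L^2(K_x)}. \tag{3}$$

For a function $g$, put $\mu=\mathbb E_{\mathcal C}g$ and $\gamma_j=\mathbb E_{\mathcal C}\{g\zeta_j\}$ for $j\in[d]$. With $\mathcal C=\mathcal C_T(x)$, define
$$M_2(x)^2=\mathbb E_T\{\mu^2+|\gamma|^2\},\qquad M_1(x)=\mathbb E_T\sum_j|\gamma_j|.$$

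**Lemma 3.1 (Extrapolation bound).** *For a permissible local linear forest with any penalties,*
$$|Fg(x)|\le\min\{2\sqrt d\,M_2,\ 10LM_2+4M_1\}.$$
*For a leafwise linear forest, $|Fg(x)|\le M_2+2M_1$ and $\|Fg\|\le\|M_2\|$.*

*Proof.* Omit from the regression the coordinates with infinite penalty. Let $A(z)=a+\theta^\top z$ be the population fit at $x$. Put $\rho=\mu-A(m)$ and $D_j=\lambda_j+\mathbb E_Tl_j^2$. Up to a constant, the objective is
$$\mathbb E_T\Big\{\rho^2+\sum_j(\gamma_j-l_j\theta_j)^2\Big\}+\sum_j\lambda_j\theta_j^2 .$$
Comparison with $A=0$ gives $\mathbb E_T\rho^2\le M_2^2$. The normal equations are
$$\mathbb E_T\rho=0,\qquad D_j\theta_j=\mathbb E_T\{\rho m_j+l_j\gamma_j\}. \tag{4}$$
They imply
$$\|A\|_{L^2(K_x)}^2+\sum_j\lambda_j\theta_j^2=\int gA\,dK_x\le M_2\|A\|_{L^2(K_x)}.$$
Hence $\|A\|_{L^2(K_x)}\le M_2$ and $\sum_jD_j\theta_j^2\le M_2^2$. The first bound now follows from (3).

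For the second, use $\mathbb E_T\rho=0$ and (2) to write
$$|A(x)|=\Big|\mathbb E_T\mu+\sum_j\theta_j\,\mathbb E_T(x_j-m_j)\Big|\le M_2+\sum_j\sqrt{3D_j}\,|\theta_j|.$$
By (2), at most $2L$ coordinates have $\mathbb E_Tl_j<1/2$. By Cauchy–Schwarz, they contribute at most $\sqrt{6L}\,M_2$. The other coordinates have $D_j\ge1/4$. By (4) and (2), they contribute at most
$$2\sqrt3\sum_j|D_j\theta_j|\le2\sqrt3\,\big(\sqrt3\,LM_2+M_1\big).$$
Adding these terms proves the second bound, since $L\ge1$.

A fit in a single leaf equals $\mu+\sum_j\frac{l_j^2}{l_j^2+\lambda_j}\gamma_j\zeta_j$. The leafwise bounds follow from $|\zeta_j|\le\sqrt3$, orthonormality and Jensen's inequality. ∎

## 4 A connection between local linear forests and signed averaging

Suppose that a random tree splits each relevant coordinate finely with probability $1/\Lambda$, and otherwise leaves it unsplit. For $f\in\mathcal F_S$, the average of such trees estimates $f/\Lambda$. We could recover $f$ by giving these trees total weight $\Lambda$, and giving weight $1-\Lambda$ to trees that split no relevant coordinate. Each tree would then need to resolve only about $s/\Lambda$ coordinates.

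We want the regression to produce these weights by itself. There are two obstacles. Wherever $x$ equals the mean of $K_x$, the linear correction vanishes. Elsewhere the weights usually vary with $x$, which leaves a bias that does not decay with $n$. The next lemma overcomes both.

**Lemma 4.1 (Calibrated partitions of the square).** *There is an absolute constant $c_0\in(0,1)$ such that, for every $\tau\ge1$, there are random tree partitions $Q_+$ and $Q_-$ of $I^2$ with the following properties.*

*Let $m_\pm(x)$ and $W_\pm(x)$ be the mean and covariance of $K_x$ under $Q_\pm$, and set*
$$u=x-\frac{m_++m_-}2,\qquad \Delta=\frac{m_+-m_-}2,\qquad W=\frac{W_++W_-}2 .$$
*Then, for almost every $x$, the eigenvalues of $W$ are at least $c$ and*
$$(u-\tau\Delta)^\top W^{-1}\Delta=c_0/\tau. \tag{5}$$
*Each partition has at most $C$ cells, and its smallest cell area $v$ satisfies $\mathbb Ev^{-2/3}\le C$.*

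The proof, in Appendix C, uses interlocking bricks on a $4\times4$ chessboard.

We now build a forest from these partitions. Reserve $G\ge1/c_0$ disjoint pairs of coordinates, fix an integer $k$, and set
$$\tau=\sqrt{c_0G},\qquad \Lambda=(1+\tau)/2 .$$
A tree of the *calibrated forest* is drawn as follows.

1. Choose a type, $+$ or $-$, with equal probability.
2. Partition each reserved pair by an independent copy of $Q_+$ or $Q_-$, according to the type.
3. If the type is $+$, independently choose a set $J$ of unreserved coordinates that contains each one with probability $1/\Lambda$. Cut every coordinate in $J$ into $k$ equal bins.

The cells of the tree are the products of these pieces.

**Proposition 4.2 (Exact signed weights).** *For the calibrated forest and almost every $x$, the covariance of $K_x$ has eigenvalues at least $c$. Moreover, there is an affine function $\ell$, with coefficients bounded by $C_d$, such that:*

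1. *$\int\ell A\,dK_x=A(x)$ for every affine function $A$ of the reserved coordinates;*
2. *for every unreserved $j$ and bounded $\phi$, $\int\ell(z)\phi(z_j)\,dK_x(z)$ equals the mean of $\phi$ over the bin containing $x_j$.*

*Proof.* Stack the vectors $u,\Delta$ of the $G$ pairs, and arrange their matrices $W$ block-diagonally. Let $Z$ be the reserved part of a draw from $K_x$. Its conditional means given the type are $\mathbb EZ\pm\Delta$, so its covariance is $W+\Delta\Delta^\top$. Define
$$b=W^{-1}(u-\tau\Delta),\qquad \ell=1+b^\top(Z-\mathbb EZ).$$
Summing (5) over the pairs gives $b^\top\Delta=Gc_0/\tau=\tau$. Therefore $(W+\Delta\Delta^\top)b=u$. Thus $\mathbb E\ell=1$ and $\mathbb E\{\ell Z\}=\mathbb EZ+u$, which is the first property.

We also obtain $\mathbb E\{\ell\mid\text{type }\pm\}=1\pm\tau$, so the two types receive total weights $\Lambda$ and $1-\Lambda$. Given the type, the reserved and unreserved coordinates are independent. Writing $\bar\phi$ for the bin mean, the integral in the second property is
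$$\Lambda\big\{\Lambda^{-1}\bar\phi+(1-\Lambda^{-1})\mathbb E\phi\big\}+(1-\Lambda)\mathbb E\phi=\bar\phi .$$

Finally, the covariance of $K_x$ dominates the average of its two conditional covariances. This average is block diagonal. Its reserved block is $W$, and its unreserved block dominates half the identity because trees of type $-$ do not split those coordinates. ∎

## 5 Results for additive models

We now state our main results, with proofs in Appendices B–D. We begin with the lower bound on the rate.

**Theorem 5.1 (Lower bound for non-adaptive forests).** *Let $\Gamma=\min\{\sqrt d,\log n\}$ for local linear forests, and $\Gamma=1$ for leafwise linear forests. For every permissible non-adaptive estimator of either kind, there is $f\in\mathcal F_S^\perp$ such that*
$$\mathbb P\big\{\mathcal R(\hat f)\ge c\,n^{-C\Gamma/s}\big\}\ge\frac1{25}.$$

Fitting linear models in the leaves and averaging any number of trees therefore leaves the exponent at order $1/s$, which a single regular grid already achieves. For local linear forests, the bound allows an improvement by a factor of $\sqrt d$. This improvement is attainable.

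**Theorem 5.2 (Upper bound from irrelevant features).** *There is an absolute constant $C_0$ with the following property. Fix $s$ and $d\ge s+C_0^2$, and put*
$$r=\left\lceil\frac{C_0\,s}{\sqrt{d-s}}\right\rceil .$$
*For all large $n$, there is a distribution over permissible trees, depending only on $S$, $d$ and $n$, such that the unpenalized local linear forest built on $n$ independent trees satisfies*
$$\sup_{f\in\mathcal F_S}\mathbb E\min\{\mathcal R(\hat f),1\}\le C_d\,n^{-2/(r+2)}.$$
*If only $s$ is known, an honest local linear forest attains the same bound, uniformly over $S$, by using a second sample of size $n$ to choose the partitions.*

When $d\ge s+C_0^2s^2$, we have $r=1$ and the rate is the minimax rate $n^{-2/3}$. For $d\ge2s$, the two theorems and the minimax lower bound show that the best non-adaptive exponent has order $\min\{1,\sqrt d/s\}$. Equivalently, the effective dimension falls from $s$ to order $1+s/\sqrt d$. In particular, order $s^2$ features are both necessary and sufficient for a non-adaptive local linear forest to be minimax optimal.

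A fast rate need not take effect early. Whatever $d$ is, Theorem 5.1 bounds the error below by $c\exp(-C\log^2n/s)$, so a small error requires $\log n\ge c\sqrt s$. This is also sharp, and the matching forest needs no irrelevant features.

**Theorem 5.3 (Upper bound on sample complexity).** *Let $2\le k\le s^{1/6}$ be an integer, and suppose that*
$$\log n\ge C\big(\sqrt s\,k\log k+\log d\big).$$
*There is a permissible forest of at most $\sqrt s$ trees, depending only on $S$ and $k$, whose unpenalized local linear forest satisfies $\mathcal R(\hat f)\le C/k^2$ with probability at least $1-1/n$, for each $f\in\mathcal F_S$.*

Half of the trees in this forest are unsplit. Each of the others resolves its own block of about $k\sqrt s$ coordinates.

The next bound allows any splitting rule, honest or not, and any method of tuning the penalties or selecting the regression variables.

**Theorem 5.4 (Lower bound for arbitrary forests).** *Let $f\in\mathcal F_S^\perp$. With probability at least $1-1/n$, simultaneously for all permissible forests and all penalties,*
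$$\|\hat f\|^2\le\begin{cases}C\log^3n/s&\text{for local linear forests},\\ C\log n/s&\text{for leafwise linear forests}.\end{cases}$$

When $\log n=o(s^{1/3})$, a local linear forest is thus asymptotically no better than predicting zero. One function to which this applies is
$$f_{\rm sq}(x)=\frac1{4\sqrt s}\sum_{j\in S}(x_j^2-1),\qquad \|f_{\rm sq}\|^2=\frac1{20}.$$
Up to scale and an affine term, this is the sum of squares model in the simulations of Tan, Agarwal and Yu. It also shows that the exponent $1/3$ cannot be improved at this level of generality.

**Proposition 5.5 (Matching oracle upper bound).** *Let $d=s$ and $f=f_{\rm sq}$. For each $\varepsilon>0$, there is $C_\varepsilon$ such that the following holds when $s\ge C_\varepsilon$ and $\log n\ge C_\varepsilon s^{1/3}$. Some permissible local linear forest, whose partitions and penalties $\lambda_j(x)$ depend on $f$ but not on the data, has $\mathcal R(\hat f)\le\varepsilon$ with probability at least $1-1/n$.*

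## 6 Discussion

The order of fitting and averaging determines whether a linear correction can exploit additivity. Fitting first preserves the curse of dimensionality found by Tan, Agarwal and Yu. Averaging the kernels first can remove it from the rate and make the sample complexity subexponential. The sample complexity nevertheless remains superpolynomial in $s$, unlike that of methods designed for additive models.

Our forests are designed examples. The constants in Theorem 5.2 are large, and we do not claim that greedy splitting finds such partitions. Theorem 5.3 suggests a simpler idea to test in practice, which is to mix very shallow trees with deep ones before fitting the regression.

Several cases remain open. We have treated only uniform covariates, and our lower bounds do not cover very small leaves. We do not know whether a rate exponent of order $1/\sqrt s$ is attainable when $d=s$. Finally, Proposition 5.5 tunes the penalty separately at each query point. For adaptive partitions with one fixed penalty, our results place the required $\log n$ between orders $s^{1/3}$ and $s^{1/2}$.

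## A Proof of Lemma 2.1

We may assume $n\ge d^7L$, since otherwise no forest is permissible. Let $\mathcal E$ be the event that every cell with $\nu(\mathcal C)\ge d^7L/n$ contains at least $n\nu(\mathcal C)/4$ samples and satisfies
$$|\hat{\mathbb E}_{\mathcal C}\zeta_i\zeta_j-\mathbb E_{\mathcal C}\zeta_i\zeta_j|\le d^{-2},\qquad |\hat{\mathbb E}_{\mathcal C}\zeta_jy-\mathbb E_{\mathcal C}\zeta_jf|\le d^{-2}\qquad(0\le i,j\le d). \tag{6}$$

Divide each coordinate into $n^5$ equal slabs. There are at most $n^{10d}$ cells aligned with this grid. Consider one that satisfies the volume condition. By Chernoff's bound, it contains at least $n\nu(\mathcal C)/2$ samples except with probability $\exp(-d^7L/8)$. Given which samples it contains, the summands in (6) are independent and sub-Gaussian with variance proxy $Cd$. Each error therefore exceeds $d^{-2}/2$ with probability at most $2\exp(-cd^2L)$. For large $d$, the total failure probability over grid cells is at most $n^{-2}$.

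Except with probability $2n^{-2}$, no slab contains two samples and all responses satisfy $|y|\le C\sqrt{d+L}$. Enlarge an arbitrary cell satisfying the volume condition to the smallest grid cell containing it. This adds at most $2d$ samples and changes each side by a relative amount at most $2n^{-4}$. The grid cell contains at least $d^7L/2$ samples, so every moment in (6) changes by at most $Cd^{-5}$. Hence $\mathbb P(\mathcal E)\ge1-1/n$.

Now fix a forest, penalties and $x$. Write $\langle\cdot,\cdot\rangle_x$ and $\|\cdot\|_x$ for the inner product and norm in $L^2(K_x)$. Write $\langle\cdot,\cdot\rangle_n$ for the corresponding sample inner product. On $\mathcal E$, expanding in each cell's orthonormal basis and averaging gives, for affine $A$ and $B$,
$$|\langle A,B\rangle_n-\langle A,B\rangle_x|\le\tfrac2d\|A\|_x\|B\|_x,\qquad |\langle y,B\rangle_n-\langle f,B\rangle_x|\le\tfrac2d\|B\|_x .$$
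In particular, (1) has a unique minimizer $\hat A$.

Let $A$ be the population fit, which satisfies $\|A\|_x\le\|f\|_x$. Subtract the two sets of normal equations and test them against $B=\hat A-A$. The penalty contributes a nonnegative term, so
$$\tfrac12\|B\|_x^2\le\langle B,B\rangle_n\le\tfrac2d\,(1+\|f\|_x)\,\|B\|_x .$$
By (3),
$$|\hat f(x)-Ff(x)|\le8d^{-1/2}(1+\|f\|_x),\qquad |Ff(x)|\le2\sqrt d\,\|f\|_\infty .$$
Both claims follow because $\int\|f\|_x^2\,d\nu(x)=\|f\|^2$. For leafwise forests, apply the result to each tree and average. ∎

## B Proofs of the lower bounds

*Proof of Theorem 5.1.* Fix a nonzero, compactly supported $C^1$ bump that is bounded by one and orthogonal to affine functions. For $k\ge2$, let $\varphi$ consist of $k$ horizontally rescaled copies that tile the middle half of $I$. Then $|\varphi'|\le Ck$, and $v=\mathbb E\varphi(x_1)^2$ is a positive absolute constant.

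Let $J$ be an interval of relative length $l$, with standardized coordinate $\zeta$. We claim that
$$|\mathbb E_J\varphi|+|\mathbb E_J\varphi\zeta|\le C\,\frac{\log(1/l)}{\log k}. \tag{7}$$
If $l>3/4$, then $J$ contains every bump and the left side is zero. Otherwise, only the at most two bumps cut by its endpoints contribute, so the left side is at most $C\min\{1,1/(kl)\}$. Considering $l\le k^{-1/2}$ and $k^{-1/2}<l\le3/4$ separately gives (7).

Draw independent uniform signs $\xi_j$, and set $g_\xi=s^{-1/2}\sum_{j\in S}\xi_j\varphi(x_j)$. Condition on the covariates, forest and penalties. By non-adaptivity, $F$ does not depend on $\xi$. Hence
$$\mathbb E_\xi\{g_\xi(x)Fg_\xi(x)\}=Fh_x(x),\qquad\text{where}\quad h_x(z)=\frac1s\sum_{j\in S}\varphi(x_j)\varphi(z_j).$$
By (7) and (2), the quantities $M_1$ and $M_2$ for $h_x$ are at most $CL/(s\log k)$. Lemma 3.1 gives
$$|Fh_x(x)|\le \frac{C\Gamma L}{s\log k}.$$
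Choose $k=\lceil2n^{C'\Gamma/s}\rceil$, with $C'$ large enough that this is at most $v/4$.

Then $Y=\|Fg_\xi-g_\xi\|^2$ has mean at least $v/2$. It is the squared norm of a Rademacher sum in a Hilbert space, so $\mathbb E_\xi Y^2\le3(\mathbb E_\xi Y)^2$. The Paley–Zygmund inequality gives $\mathbb P_\xi(Y\ge v/4)\ge1/12$.

By Lemma 2.1, with probability at least $1/12-1/n$, the fit to the noiseless responses $g_\xi(x^{(i)})$ is unique and lies at distance at least $\sqrt v/4$ from $g_\xi$. The fit is linear in the responses. For $f_\xi=g_\xi/(Ck)\in\mathcal F_S^\perp$, the noiseless squared error is therefore at least $c/k^2$ on this event.

Noise adds a symmetric random function to the fit. Since $\max_\pm\|h\pm e\|\ge\|h\|$ for any $h$ and $e$, the error remains at least this large with conditional probability at least $1/2$. Finally, $(1/12-1/n)/2\ge1/25$, so some fixed $\xi$ satisfies the theorem. ∎

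*Proof of Theorem 5.4.* For a component $\phi_j$ and an interval $J$ of relative length $l$,
$$|\mathbb E_J\phi_j|+|\mathbb E_J\phi_j\zeta|+|\operatorname{Var}_J\phi_j-\operatorname{Var}_I\phi_j|\le C(1-l).$$
For $l<1/2$, this follows from boundedness. For $l\ge1/2$, extend each integral to $I$, at a cost of $C(1-l)$, and use that $\phi_j$ is orthogonal to affine functions.

By (2), every cell of a permissible forest consequently satisfies
$$\sum_j|\gamma_j|\le \frac{CL}{\sqrt s},\qquad |\gamma|^2\le \frac{CL}s,\qquad \operatorname{Var}_{\mathcal C}f\ge\|f\|^2-\frac{CL}s .$$
The last inequality uses the independence of the coordinates within a cell. The law of total variance then gives $\sum_{\mathcal C\in T}\nu(\mathcal C)\mu^2\le CL/s$ for every tree. Thus
$$\|M_2\|^2\le CL/s,\qquad M_1\le CL/\sqrt s. \tag{8}$$
Apply Lemma 3.1, followed by Lemma 2.1 and the inequality $d\ge s$. ∎

## C Proofs for the calibrated forest

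*Proof of Lemma 4.1.* Equation (5) is invariant under affine changes of coordinates, so we work on $[0,4]^2$. We first construct partitions in which $\Delta$ can be prescribed, and then solve (5) for $\Delta$.

**Step 1: The partitions.** Color the unit squares as a chessboard. In each row, the two white squares and the square between them form a horizontal *brick*. In each column, the two black squares and the square between them form a vertical brick. Every square is an end of exactly one brick. For $x$ in that square, let $e(x)$ be the unit vector along the brick that points toward that end.

Fix a large even integer $N$. To draw a *horizontal partition*, cut the board into horizontal strips of height $1/N$. Cut each strip into a long piece, which lies in its row's brick, and a short piece of length one. On a long piece use coordinates
$$(a,b)\in[-3/2,3/2]\times[0,1/N],$$
where $a$ is measured from the center of the brick and $b$ increases away from the midline of the row.

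Independently for each long piece, with probability $1/N$, make the following further cuts.

- Draw $(\alpha,\beta)$ from the law $\pi$ defined below.
- Cut at $b=\beta$, and then cut the part $b\le\beta$ at $a=\pm\alpha$.
- With probability $(1+q(\alpha,\beta))/2$, halve the box $[-\alpha,\alpha]\times[0,\beta]$ at $a=0$.

Cuts along existing boundaries are omitted. Here $q$ takes values in $[-1,1]$, and each long piece has its own function $q$.

Under $\pi$, the variables $\alpha$ and $\beta$ are independent. The law of $\alpha$ is the equal mixture of the uniform law on $[1/2,3/2]$ and the uniform law on the multiples of $1/N$ in that interval. The law of $\beta$ is the equal mixture of the uniform law on $[0,1/N]$ and the point mass at $1/N$.

Define *vertical partitions* in the same way, with their own functions $q$. Let $Q(q)$ be horizontal or vertical with equal probability, and put $Q_\pm=Q(\pm q)$.

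The number of cells is bounded in terms of $N$. Each side length is either bounded below or is one of the uniform variables $3/2-\alpha$, $\beta$ and $1/N-\beta$. These have finite moments of order $-2/3$. Independence of $\alpha$ and $\beta$ therefore gives $\mathbb Ev^{-2/3}\le C$ once $N$ is fixed.

**Step 2: The average kernel.** The law $K_x$ is affine in $q$. The equal mixture of the two kernels is therefore the kernel of $Q(0)$. Its mean is $x-u$, and its covariance is $\Sigma=W+\Delta\Delta^\top$. In particular, neither $u$ nor $\Sigma$ depends on $q$. Put
$$P=e^\top\Sigma^{-1}u,\qquad H=e^\top\Sigma^{-1}e .$$

We claim that $P$ and the eigenvalues of $\Sigma$ are bounded below when $N$ is large. Uniformly in $x$, the first two moments of the kernel are within $O(1/N)$ of those of a cross. This cross is the equal mixture of the uniform laws on a horizontal and a vertical segment through $x$, each of length one or three.

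For the cross, $\Sigma$ has eigenvalues at least $1/24$. Its second moment matrix about $x$, namely $M=\Sigma+uu^\top$, is diagonal with entries at most $9$. Also $e^\top u\ge1/4$, since the segment in direction $e$ has its center at distance at least $1/2$ from $x$. Hence
$$P=(1+u^\top\Sigma^{-1}u)\,e^\top M^{-1}u\ge1/36$$
for the cross. Continuity proves the claim. We now fix $N$ as an absolute constant.

We need two further properties. First, $u$ and $\Sigma$ are polynomial on each open grid square of side $1/N$. Indeed, the moments of a box are polynomial in its endpoints, and we integrate these against $\pi$ over rectangles with a corner at $(|a|,b)$. Thus $P$ and $H$ extend smoothly to each closed grid square.

Second, $P$ and $H$ agree at mirror-image points in the two ends of a brick. For a horizontal brick, the reflection preserves the horizontal cuts within the brick. It also exchanges two columns with the same coloring, in each of which the vertical partition is symmetric in law about the midline. The argument for vertical bricks is the same.

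**Step 3: Prescribing $\Delta$.** Halving a box shifts its center by $\operatorname{sign}(a)\alpha/2$. The horizontal component of $\Delta$ on a horizontal long piece is therefore
$$\frac{\operatorname{sign}(a)}{8N}\int\alpha\,q(\alpha,\beta)\,\mathbf 1\{|a|\le\alpha,\ b\le\beta\}\,d\pi, \tag{9}$$
and it vanishes on short pieces. The vertical component is analogous.

Let $\psi$ be a function on the board that has the mirror symmetry of Step 2 and is $C^2$ up to the boundary on each grid square. We claim that $\Delta=\psi e$ is attainable if these $C^2$ norms are sufficiently small. For a univariate function $h$,
$$h(t)\mathbf 1\{t_0<t\le t_1\}=h(t_1)\mathbf 1\{t\le t_1\}-h(t_0)\mathbf 1\{t\le t_0\}-\int_{t_0}^{t_1}h'(w)\mathbf 1\{t\le w\}\,dw .$$
Apply this identity in both $|a|$ and $b$, and sum over the grid squares in one end of a long piece. Terms involving $\mathbf 1\{b\le0\}$ vanish almost everywhere.

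This expresses $\psi\,\mathbf 1\{|a|>1/2\}$ as a signed mixture of the indicators in (9). The mixing measure has a density with respect to $\pi$ that is bounded by a constant times the largest $C^2$ norm of $\psi$. Taking $q$ to be $8N/\alpha$ times this density proves the claim.

**Step 4: Solving the equation.** Set $\Delta=(\chi/\tau)e$. Since $W=\Sigma-\Delta\Delta^\top$,
$$W^{-1}\Delta=\frac{\Sigma^{-1}\Delta}{1-\Delta^\top\Sigma^{-1}\Delta}.$$
Equation (5) becomes $P\chi-(1-c_0/\tau^2)H\chi^2=c_0$. For small $c_0$, it has the solution
$$\chi=\frac{2c_0}{P+\sqrt{P^2-4c_0(1-c_0/\tau^2)H}} .$$
By Step 2, this function has the required symmetry. Its $C^2$ norm on each grid square is at most $Cc_0$, uniformly in $\tau\ge1$. For a sufficiently small absolute $c_0$, Step 3 applies to $\psi=\chi/\tau$, and $W\succeq\Sigma/2$. ∎

*Proof of Theorem 5.2.* Reserve $G=\lfloor(d-s)/2\rfloor$ pairs outside $S$, leaving $s'\in\{s,s+1\}$ coordinates unreserved. For large $C_0$, we have $G\ge1/c_0$ and $s'/\Lambda\le r\le s'$. Let $J$ be a uniform $r$-subset of the unreserved coordinates with probability $s'/(r\Lambda)$, and empty otherwise. Take $k=\lceil n^{1/(r+2)}\rceil$.

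Condition the calibrated forest on the event that the product of the smallest relative cell areas of the $G$ pairs is at least $k^{-3/2}$. By Lemma 4.1 and Markov's inequality, this discards probability at most $C_d/k$. Each remaining tree has at most $C_dk^r$ cells, all of measure at least $k^{-r-3/2}$. The conditioned forest is therefore permissible for large $n$. Its kernel $K_x'$ is within $C_d/k$ of $K_x$ in total variation.

**Bias.** Let $A_x$ be the unpenalized population fit under $K_x'$. For large $n$, the covariance of $K_x'$ has eigenvalues at least $c$, so the coefficients of $A_x$ are bounded by $C_d$. The function $\ell$ in Proposition 4.2 is affine, and hence
$$\int\ell\,(f-A_x)\,dK_x'=0 .$$
Replacing $K_x'$ by $K_x$ changes this integral by at most $C_d/k$. Now $f-A_x$ is an affine function of the reserved coordinates plus $C_d$-Lipschitz functions of single unreserved coordinates. By Proposition 4.2, the integral under $K_x$ is within $C_d/k$ of $f(x)-A_x(x)$. Thus $|f(x)-A_x(x)|\le C_d/k$.

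**Variance.** Let $V_x$ collect the moments of $z_j$, $z_iz_j$, $f$ and $z_jf$ under $K_x'$. Let $\hat V_x$ collect their sample versions for the $n$ drawn trees, with $y$ in place of $f$. The prediction is a $C_d$-Lipschitz function of these moments within distance $1/C_d$ of $V_x$. On $\mathcal E$, it is also bounded by $Cd$. Hence, on $\mathcal E$,
$$|\hat f(x)-A_x(x)|\le C_d|\hat V_x-V_x| .$$

Drawing the trees contributes at most $C_d/n$ to the mean square of the right side. Given that a cell $\mathcal C$ contains at least $n\nu(\mathcal C)/4$ samples, its sample moments have mean squared error at most $C_d/(n\nu(\mathcal C))$. Jensen's inequality over trees and integration over $x$ give
$$\mathbb E\Big\{\mathbf 1_{\mathcal E}\int(\hat f(x)-A_x(x))^2\,d\nu\Big\}\le\frac{C_dk^r}n .$$
Adding the squared bias and $\mathbb P(\mathcal E^c)\le1/n$ proves the stated rate.

**Unknown support.** From the second sample, estimate each $f_j=\mathbb E\{y\mid x_j\}$ by a histogram $\tilde f_j$ with $\lceil n^{1/3}\rceil$ equal bins. Then $\eta=\max_j\|\tilde f_j-f_j\|$ satisfies $\mathbb E\eta^2\le C_dn^{-2/3}$. Build the forest for the set $\hat S$ of the $s$ largest values of $\|\tilde f_j\|$.

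Any coordinate in $S\setminus\hat S$ was ranked below an irrelevant one, so its component has norm at most $2\eta$. Thus $f=f^{(1)}+f^{(2)}$, with $f^{(1)}\in\mathcal F_{\hat S}$ and $\|f^{(2)}\|\le2\sqrt s\,\eta$. The bias bound applies to $f^{(1)}$. Lemma 3.1 and Bessel's inequality give $\|Ff^{(2)}\|\le2\sqrt d\,\|f^{(2)}\|$. The variance bound did not use the support, so the same rate follows. ∎

## D Proofs for block forests

*Proof of Theorem 5.3.* Put $r=\lceil k\sqrt s\rceil$ and $B=\lfloor s/r\rfloor$. Choose $B$ disjoint blocks of $r$ coordinates in $S$. Tree $b$ cuts every coordinate of block $b$ into $k$ equal bins. Add $B$ unsplit trees, so that each tree has weight $p=1/(2B)$. There are at most $\sqrt s$ trees, and the assumption on $n$ makes them permissible. By Lemma 2.1, it suffices to show that $\|Ff-f\|\le C/k$.

The operator $F$ reproduces affine functions. We may therefore subtract the linear part of $f$, leaving $2$-Lipschitz components orthogonal to affine functions. Coordinates outside the blocks then receive slope zero, and we omit them from the regression.

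Fix $x$. Let $m_b$ be the center of its cell in tree $b$, and let $\mu_b$ be the mean of $f$ there. Let $\ell(z)=w+\beta^\top z$ be the affine function satisfying $\int\ell A\,dK_x=A(x)$ for every affine $A$ in the block coordinates. By (3) in these coordinates, $\|\ell\|_{L^2(K_x)}\le2\sqrt s$. Since $K_x\ge\nu/2$, we obtain $w^2+|\beta|^2\le8s$.

With $\omega_b=p\,\ell(m_b)$, the prediction is
$$Ff(x)=\int\ell f\,dK_x=\sum_b\omega_b\mu_b+\sum_j\beta_j\,\mathbb E_T\{l_j\gamma_j\}. \tag{10}$$
Only one tree splits coordinate $j$, so $|\mathbb E_T\{l_j\gamma_j\}|\le2p/(k^2\sqrt s)$. The last sum in (10) is therefore at most $Cp\sqrt s/k^2\le C/k$ in absolute value. Moreover,
$$\Big\|f-\sum_b\mu_b\Big\|^2\le C\big(k^{-2}+r/s\big)\le C/k^2 .$$
It remains to bound $\sum_b(1-\omega_b)\mu_b$.

Let $D=1-p+p/k^2$. Testing $\ell$ against $z_j$, for $j$ in block $b$, gives $\omega_bm_{b,j}+D\beta_j=x_j$. Multiply by $m_{b,j}$, sum over the block, and use $\beta^\top m_b=2B\omega_b-w$. This yields
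$$1-\omega_b=u_b(\kappa-\eta_b),$$
where
$$u_b=\frac1{|m_b|^2+2BD},\qquad \kappa=D(2B-w),\qquad \eta_b=(x-m_b)^\top m_b .$$
Note that $\kappa$ does not depend on $b$ and that $|\kappa|\le C\sqrt s$.

Now let $x\sim\nu$. Each of $\sqrt s\,\mu_b$, $\eta_b$ and $|m_b|^2-\mathbb E|m_b|^2$ is a sum of $r$ independent, bounded, centered variables. Each thus has $L^8$ norm at most $C\sqrt r$. We also have $\mathbb E|m_b|^2\ge3r/4$ and $u_b\le1$, so Hoeffding's inequality gives $\|u_b\|_8\le C/r$.

Put $\bar u=(\mathbb E|m_b|^2+2BD)^{-1}$, which does not depend on $b$. Then $\bar u\le C/r$ and $\|u_b-\bar u\|_4\le Cr^{-3/2}$. By Hölder's inequality,
$$\begin{aligned}\Big\|\sum_b(1-\omega_b)\mu_b\Big\|&\le C\sqrt s\Big(\bar u\Big\|\sum_b\mu_b\Big\|+\sum_b\|u_b-\bar u\|_4\|\mu_b\|_4\Big)+\sum_b\|u_b\|_8\|\eta_b\|_8\|\mu_b\|_4\\&\le C\Big(\frac{\sqrt s}r+\frac Br+\frac B{\sqrt s}\Big)\le\frac Ck .\end{aligned}$$
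∎

*Proof of Proposition 5.5.* Fix a large $R$, put $r=\lceil Rs^{1/3}\rceil$, and let $B$ be the largest even integer not exceeding $s/(2r)$. Limits below are taken as $s\to\infty$, and probabilities refer to $x\sim\nu$.

Give each of $B$ trees two blocks of $r$ coordinates, with all blocks disjoint. Tree $b$ cuts each coordinate of its first block into three equal parts. Let $\mu_b(x)$ be the resulting cell mean of $f$. These variables are independent, identically distributed and centered. They satisfy $\mathbb E\mu_b^2\le r/s$ and, by the central limit theorem, $\mathbb E|\mu_b|\ge c\sqrt{r/s}$ for large $s$.

Call half of the trees positive and half negative. A positive tree halves every coordinate of its second block $H_b$ wherever $\mu_b>0$. A negative tree does so wherever $\mu_b<0$. These cuts leave $\mu_b$ unchanged because the components of $f$ are even. All cells have measure at least $6^{-r}$, so the forest is permissible when $C_\varepsilon$ is large.

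Regress only on the second blocks of the positive trees, with a common penalty $\lambda$. At $\lambda=\infty$, the prediction is $\bar\mu=B^{-1}\sum_b\mu_b$.

At $\lambda=0$, let $\mathcal A$ be the set of positive trees with $\mu_b>0$. For $b\in\mathcal A$ and $j\in H_b$, we have $m_{b,j}=\frac{\sqrt3}2\operatorname{sign}(x_j)$ and $l_j\gamma_j=\iota\,m_{b,j}$, where $\iota=1/(8\sqrt s)$. Put $D=1-3/(4B)$ and $\kappa=3r/(4BD)$, so that $\kappa\to0$. The normal equations (4) give
$$\theta_j=\frac{(\rho_b+\iota)m_{b,j}}{BD},\qquad \rho_b+\iota=\frac{\mu_b-a+\iota}{1+\kappa},$$
and all other slopes vanish. By $\mathbb E_T\rho=0$, $\mathbb E_T\rho^2\le M_2^2$ and (8), the intercept satisfies
$$|a|\le|\bar\mu|+\kappa(M_2+\iota)=o_{\mathbb P}\big(\sqrt{r/s}\big).$$
Chebyshev's inequality now gives
$$Ff(x)=a+\frac{\sqrt3}{2BD(1+\kappa)}\sum_{b\in\mathcal A}(\mu_b-a+\iota)\sum_{j\in H_b}|x_j|=(1+o_{\mathbb P}(1))\,\frac{3r}{16}\,\mathbb E|\mu_1| .$$
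This is at least $cR^{3/2}$ with probability tending to one. Regressing instead on the second blocks of the negative trees gives a value at most $-cR^{3/2}$.

Both predictions are continuous in $\lambda\in[0,\infty]$, and they agree at $\lambda=\infty$. Outside a set of measure $o(1)$, some choice of penalties therefore gives any prescribed value in $[-cR^{3/2},cR^{3/2}]$. Choose the value $f(x)$ whenever this is possible, and $\bar\mu$ otherwise. Since $\mathbb Ef^4\le C$ and $\|\bar\mu\|\to0$,
$$\|Ff-f\|^2\le CR^{-3}+o(1).$$
Taking $R$ large and applying Lemma 2.1 completes the proof. ∎
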